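\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Fast Control of the Wave Equation by Forces on Flat Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with a homogeneous body, governed by the scalar wave equation, that is cut by finitely many families of equidistant parallel planes with spacing proportional to $1/N$. The only inputs are forces applied on these planes. The problem is to decide when such forces can replace an arbitrary volume force in a time of order $1/N$, at a relative cost that stays bounded as $N\to\infty$. It is solved for every smooth bounded clamped body in $\R^3$, provided that the angles between the planes have algebraic cosines. The replacement is possible if and only if the reflections along the normals generate a dense subgroup of $O(3)$. Thus, the honeycomb of regular tetrahedra and octahedra has this property, whereas the cubic one does not, and no layout in a rod or a membrane does. The criterion is proved in dimensions three to five, and its sufficiency in all dimensions from three on. For closed hyperplanes in the torus $\R^d/\Z^d$, a necessary and sufficient condition of exact controllability is obtained for every $d$. The proof uses a pairing of traveling waves, the spectral gap theorem of Bourgain and Gamburd, and a reflection law for waves gliding along the boundary. Finally, explicit layouts are compared.
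\end{abstract}

\section{Introduction}

A vibrating body can be steered between any two states of finite energy in an arbitrarily short time if a force is available at each of its points. When the force acts only on a part of the body or of its boundary, one has to wait until all rays have reached that part \cite{BLR}. Kostin and Gavrikov \cite{KG1,KG2} studied an intermediate design for a uniform rod. They divide it into $N$ equal segments and apply a piecewise constant stress together with two end loads. The motion then depends only on the forces concentrated at $N+1$ cross sections, and twice the travel time of one segment is enough for control. So the control time decreases as $1/N$, although the forces act on a set of zero volume. We ask when forces on flat sections are a full substitute for a distributed force, both in time and in cost, for a body of any shape.

The obstacle is that a wave which is odd with respect to a plane does not feel a force applied on it. Galkowski and L\'eautaud \cite{GL} avoid this by using two inputs on a hypersurface, a force and a dipole. They conjecture that one trace suffices for their eigenfunction estimates if the hypersurface is strictly curved. Curvature is also the hypothesis in the lower bounds of Bourgain and Rudnick \cite{BR} for eigenfunctions on tori, while the bounds of Toth and Zelditch \cite{TZ} concern subsequences of eigenfunctions. In a strictly convex membrane, damping on an interior curve does not give uniform decay \cite{JTZ}. For point forces on a string, small divisors appear; see, e.g., \cite{AS}. Hyperplanes generating an infinite reflection group are known to give uniqueness theorems \cite{GJ}, but exact control requires an estimate that is uniform in frequency.

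We show that such an estimate is governed by the distinction that underlies the Banach--Tarski paradox. Groups of orthogonal maps of the line and the plane are amenable, and this produces waves that are almost odd with respect to all the interfaces at once. Dense subgroups of $O(3)$ are not amenable. If the cosines of the angles are algebraic, we prove that in this case the interfaces are as effective as a volume force, up to a constant factor and down to times of order $1/N$. Neither curvature, nor dipoles, nor boundary loads are needed. Unlike in the rod, the force is allowed to vary along each interface.

The deep external result that we use is the spectral gap theorem of Bourgain and Gamburd \cite{BG}. Passing from a function to the squared modulus of its Fourier transform is an idea from proofs of relative property (T) \cite{Sh}. A related transfer of a gap from rotations to Euclidean motions is due to Lindenstrauss and Varj\'u \cite{LV}. Aliasing on families of parallel planes is standard in sampling theory \cite{UV}. We treat the boundary by means of the zero extension and its semiclassical measure, as in \cite{GeL}, and return from frequency to time as in \cite{BZ,Mi}.

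\section{Statement of the Control Problem}

\subsection{Interfaces and Control Forces}

Let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary. A \emph{layout} consists of pairwise nonparallel unit normals $\nu_1,\dots,\nu_m$ and steps $\ell_1,\dots,\ell_m>0$. For an integer $N\ge1$, put
\[
\Pi_N=\bigcup_{j=1}^m\bigcup_{n\in\Z}\{x:\ x\cdot\nu_j=s_j+n\ell_j/N\},\qquad \Sigma_N=\Pi_N\cap\Omega .
\]
The offsets $s_j\in\R$ are arbitrary and may depend on $N$. All constants below may depend on the layout and on $\Omega$, but not on $N$ or the offsets. We write $\|\cdot\|$ for the $L^2$ norm in the volume and $\|\cdot\|_X$ for the $L^2$ norm on a set $X$, with surface measure on the interfaces.

The displacement $v$ obeys
\begin{equation}\label{eq:wave}
v_{tt}-\Delta v=f\,\delta_{\Sigma_N}\ \text{ in }Q=(0,T)\times\Omega,\qquad v|_{\partial\Omega}=0,
\end{equation}
where $f\in L^2(S)$ and $S=(0,T)\times\Sigma_N$. As in \cite{KG1}, the input is, up to sign, the jump of the stress across an interface. The right-hand side belongs to $L^2(0,T;H^{-1})$, so the state $(v,v_t)$ is well defined and continuous in $L^2\times H^{-1}$. The body is \emph{exactly controllable} in time $T$ if any two states in $H^1_0\times L^2$ are joined by a solution of \eqref{eq:wave}.

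\subsection{Cost of Replacing a Distributed Force}

A surface force $f$ spread over a layer of thickness $1/N$ has volume norm $N^{1/2}\|f\|_S$. Accordingly, let $K(N,T)\in[0,\infty]$ be the least constant with the following property. For every volume force $F\in L^2(Q)$, there is an $f\in L^2(S)$ that produces the same terminal state and satisfies
\[
N^{1/2}\|f\|_S\le K(N,T)\,\|F\|_Q .
\]
The states reached from rest by volume forces fill $H_0^1\times L^2$, as one sees by multiplying a free motion by a cutoff in time. By the range inclusion lemma \cite{Do}, exact controllability in time $T$ is therefore equivalent to $K(N,T)<\infty$.

By Green's formula, $f$ and $F$ give the same terminal state if and only if $\int_Sf\varphi=\int_QF\varphi$ for all free motions $\varphi$ of finite energy. Hence $K(N,T)$ is the best constant in
\begin{equation}\label{eq:dual}
\|\varphi\|_Q\le K N^{-1/2}\|\varphi\|_S,\qquad \varphi_{tt}=\Delta\varphi,\quad\varphi|_{\partial\Omega}=0 .
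\end{equation}
Indeed, \eqref{eq:dual} yields $f$ by the Riesz representation theorem, and the converse follows by taking $F=\overline\varphi$. By density, it is enough to verify \eqref{eq:dual} for finite sums of normal modes.

\subsection{Reflection Groups and Controllability Criteria}

Let $\sigma_j\xi=\xi-2(\xi\cdot\nu_j)\nu_j$. Join two normals if they are not orthogonal, and call the connected components of this graph \emph{blocks}. Their linear spans $V_1,\dots,V_p$ are mutually orthogonal. The reflections of the $i$th block generate a group $\Gamma_i$. It acts irreducibly on $V_i$, because a $\sigma_j$-invariant subspace either contains $\nu_j$ or is orthogonal to it. We use two conditions:
\begin{itemize}
\item[(P)] the normals span $\R^d$, and for every $i$ the group $\Gamma_i$ is infinite and $\dim V_i\ge3$;
\item[(A)] all the numbers $\nu_i\cdot\nu_j$ are algebraic.
\end{itemize}
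Condition (A) holds, for instance, when the normals are proportional to integer vectors. By a theorem of Eaton and Perlman \cite{EP}, an infinite irreducible subgroup of $O(V)$ generated by reflections is dense in $O(V)$. Thus, under (P), each $\Gamma_i$ is dense in $O(V_i)$.

\begin{theorem}\label{th:1}
Let {\rm(P)} and {\rm(A)} hold with $p=1$. There are $C,\tau,N_0$ such that
\[
K(N,T)\le C\qquad\text{for all }N\ge N_0,\quad T\ge\tau/N .
\]
In particular, for $N\ge N_0$ the body is exactly controllable in time $\tau/N$. This order is sharp: for some $c>0$, one has $K(N,T)=\infty$ whenever $T<c/N$.
\end{theorem}

\begin{theorem}\label{th:2}
If {\rm(P)} fails, there are $c,T_0>0$ such that $K(N,T)\ge c/T$ for all $N\ge1$ and $0<T\le T_0$.
\end{theorem}

For $d\le5$, condition (P) forces $p=1$, so the two theorems complement each other.

\begin{corollary}
Let $d\le5$ and let {\rm(A)} hold. Then $\limsup_{N\to\infty}K(N,\tau/N)<\infty$ for some $\tau>0$ if and only if $d\ge3$ and the reflections $\sigma_j$ generate a dense subgroup of $O(d)$.
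\end{corollary}

In a periodic medium, condition (P) decides controllability itself. Here the energy space is $H^1\times L^2$.

\begin{theorem}\label{th:3}
Let $d\ge1$, let $k_1,\dots,k_m\in\Z^d\setminus\{0\}$ be pairwise nonparallel, and let $\Sigma=\bigcup_j\{x\cdot k_j\in c_j+\Z\}$ with $c_j\in\R$. The wave equation on $\R^d/\Z^d$ is exactly controllable in some finite time by $L^2$ forces on $\Sigma$ if and only if the normals $k_j/|k_j|$ satisfy {\rm(P)}.
\end{theorem}

\section{Solution of the Problem in the Frequency Domain}

\subsection{Spectral Gap of the Reflections}

We use the following theorem \cite{BG}. If finitely many rotations $g_l$ with algebraic entries generate a dense subgroup of $SO(3)$, then $\|\Phi\|\le C\max_l\|g_l\Phi-\Phi\|$ for all $\Phi\in L^2(SO(3))$ of mean zero. By the Peter--Weyl theorem, in any unitary representation of $SO(3)$ the same right-hand side bounds the distance from $\Phi$ to the invariant vectors.

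\begin{lemma}\label{lem:gap}
Assume {\rm(P)} and {\rm(A)}, and let $V=V_i$. For $\Phi\in L^2(\R^d)$, let $\Phi^V$ be its average over $SO(V)$, acting trivially on $V^\perp$. Then
\[
\|\Phi-\Phi^V\|\le C\max_{\nu_j\in V}\|\Phi\circ\sigma_j-\Phi\| .
\]
\end{lemma}

\begin{proof}
Denote the maximum by $\varepsilon$. In the orthonormal basis of $V$ obtained from the normals by the Gram--Schmidt process, the normals of the block have algebraic coordinates. The $\Gamma_i$-orbit of one of them is dense in the unit sphere of $V$ and consists of algebraic normals of reflections belonging to $\Gamma_i$. Choose from this orbit a basis $a,b,c_1,c_2,\dots$ of $V$ such that the angle between $a$ and $b$ is less than $\pi/10$ and $c_l\cdot a\ne0$ for all $l$.

The reflections along $a,b,c_l$ act irreducibly on their three-dimensional span $W_l$. They generate an infinite group, since rotations in the finite irreducible reflection groups of $\R^3$ have order at most five. This group is therefore dense in $O(W_l)$. Its rotation subgroup has two generators, which are fixed words in the $\sigma_j$. The quoted theorem gives $\|\Phi\circ g-\Phi\|\le C\varepsilon$ for all $g\in SO(W_l)$.

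The Lie algebras $\Lambda^2W_l$ together span a space containing $a\wedge V$, so they generate $\mathfrak{so}(V)$. Hence the groups $SO(W_l)$ generate $SO(V)$. By Baire's theorem and compactness, products of bounded length suffice. Thus $\|\Phi\circ g-\Phi\|\le C\varepsilon$ for all $g\in SO(V)$, and it remains to average over $g$.
\end{proof}

\subsection{Pairing of Traveling Waves in the Unbounded Medium}

\begin{proposition}\label{pr:space}
Under {\rm(P)} and {\rm(A)}, there are $C,\Lambda$ such that
\begin{equation}\label{eq:space}
\|u\|\le C\Big(N^{-1/2}\|u\|_{\Pi_N}+\frac{\|(\Delta+\lambda^2)u\|}{N\lambda}\Big),\qquad u\in H^2(\R^d),\quad\lambda\ge\Lambda N .
\end{equation}
\end{proposition}

\begin{proof}
By scaling, we may take $N=1$. If the assertion fails, there are sequences of functions $u$, frequencies $\lambda\to\infty$, and offsets such that
\[
\|u\|=1,\qquad\|u\|_{\Pi_1}\to0,\qquad e:=\|G\|/\lambda\to0,\qquad G=(\Delta+\lambda^2)u .
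\]
The index of the sequence is omitted. Choose $w\to0$ so slowly that $w\ge\lambda^{-1/2}$ and $e/w^2\to0$.

\emph{Step 1: one family of planes.} Fix $j$, put $a_j=2\pi/\ell_j$, and write $\xi=\zeta\nu_j+\eta$ with $\eta\perp\nu_j$. For the unitary Fourier transform, Parseval's identity gives
\begin{equation}\label{eq:alias}
\ell_j\sum_{n\in\Z}\int_{x\cdot\nu_j=s_j+n\ell_j}|u|^2
=\int_{0<\zeta<a_j}\Big|\sum_{n\in\Z}\mathrm e^{ina_js_j}\,\hat u(\xi+na_j\nu_j)\Big|^2\dd\xi .
\end{equation}
On the cylinder $Z_j=\{|\eta|^2\le(1-w^2)\lambda^2\}$, set $\kappa=(\lambda^2-|\eta|^2)^{1/2}\ge w\lambda$. There,
\[
|\hat u(\xi)|=\frac{|\hat G(\xi)|}{|\zeta^2-\kappa^2|}\le\frac{|\hat G(\xi)|}{w\lambda\,\big||\zeta|-\kappa\big|} .
\]
Let $I_j\subset Z_j$ be the union of the two bands $|\zeta\mp\kappa|<w$. The part of $\hat u$ on $Z_j\setminus I_j$ has norm at most $e/w^2$. Its contribution to the inner sum in \eqref{eq:alias} has norm $O(e/w^2)$ by the Cauchy--Schwarz inequality, since the sum of $(|\zeta|-\kappa)^{-2}$ over the points of a progression $\xi+\Z a_j\nu_j$ outside $I_j$ is $O(w^{-2})$.

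Such a progression meets each band at most once. Let $P_j$ consist of the points of $I_j$ whose progression meets both bands, and let $\tau_j:P_j\to P_j$ exchange the two points. This involution is a piecewise translation, so it preserves Lebesgue measure. Restricting the integral in \eqref{eq:alias} to $Z_j$, we obtain
\begin{equation}\label{eq:pair}
\int_{Z_j\setminus P_j}|\hat u|^2\to0,\qquad\int_{P_j}\big(|\hat u|-|\hat u\circ\tau_j|\big)^2\to0 .
\end{equation}
The normal coordinates of paired points satisfy $|\zeta+\zeta'|<2w$ and $\zeta-\zeta'\in a_j\Z$. Therefore,
\begin{equation}\label{eq:res}
|\tau_j\xi-\sigma_j\xi|<2w,\qquad\dist(2\xi\cdot\nu_j,a_j\Z)<2w,\qquad\xi\in P_j .
\end{equation}

\emph{Step 2: distribution of directions.} We have $\int(|\xi|-\lambda)^2|\hat u|^2\le e^2$. Hence, along a subsequence, the images of $|\hat u|^2\dd\xi$ under $\xi\mapsto\xi/\lambda$ converge weakly to a probability measure $\mu$ on the unit sphere. Observe that
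\begin{equation}\label{eq:graze}
|\xi\cdot\nu_j|/\lambda\to0\quad\text{uniformly on }\{||\xi|-\lambda|<1\}\setminus Z_j .
\end{equation}
So $\sigma_j$ moves the directions in this set by $o(1)$. Together with \eqref{eq:pair} and \eqref{eq:res}, this shows that $\mu$ is invariant under every $\sigma_j$. It is then invariant under every $O(V_i)$.

Since the $V_i$ span $\R^d$, we can choose $V=V_i$ with $\mu(V^\perp)<1$. Denote by $\theta_V$ the projection of $\theta$ on $V$. Put $b(\theta)=\min\{1,(|\theta_V|-c)_+\}$, where $c>0$ is so small that $\int b\dd\mu>0$, and define
\[
\rho(\xi)=b(\xi/\lambda)\,|\hat u(\xi)|^2 .
\]
From now on, $\nu_j\in V$. By rotation invariance, $\mu\{\theta_V\ne0,\ \theta\cdot\nu_j=0\}=0$. In view of \eqref{eq:graze}, the mass of $\rho$ outside $Z_j$ tends to zero. As $b$ is Lipschitz and $\sigma_j$-invariant, \eqref{eq:pair} and \eqref{eq:res} imply
\begin{equation}\label{eq:rho}
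\int_{\R^d\setminus P_j}\rho\to0,\qquad\int_{P_j}|\rho\circ\tau_j-\rho|\to0,\qquad\int\rho\to\int b\dd\mu>0 .
\end{equation}

\emph{Step 3: use of the gap.} Let $\psi_r$ be a standard radial mollifier of radius $r=w^{1/2}$, and let $\Phi=(\rho*\psi_r)^{1/2}$. Up to errors tending to zero in $L^1(\R^d)$,
\[
\Phi^2(\sigma_j\xi)=\int\psi_r(\xi-\sigma_j\xi')\rho(\xi')\dd\xi'
\approx\int_{P_j}\psi_r(\xi-\tau_j\xi')\rho(\xi')\dd\xi'\approx\Phi^2(\xi).
\]
Here we used \eqref{eq:rho} and the fact that a shift by at most $2w$ changes $\psi_r$ by $O(w/r)$ in $L^1$. Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, we get $\|\Phi\circ\sigma_j-\Phi\|\to0$. Lemma~\ref{lem:gap} gives $\|\Phi-\Phi^V\|\to0$.

On the other hand, fix one $\nu_j\in V$. By \eqref{eq:res} and \eqref{eq:rho}, the norm of $\Phi$ tends to zero outside the set
\[
E=\{\xi:\ |\xi_V|\ge1,\ \dist(2\xi\cdot\nu_j,a_j\Z)\le4r\}.
\]
On a sphere of radius $R\ge1$ in $V$, the coordinate $\xi\cdot\nu_j$ has probability density at most $C/R$. Thus $E$ occupies a fraction $O(r)$ of every $SO(V)$-orbit, and $\|\Phi^V\|_E^2\le Cr\|\Phi\|^2\to0$. It follows that $\int\rho=\|\Phi\|^2\to0$, which contradicts \eqref{eq:rho}.
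\end{proof}

\subsection{Uniqueness at a Fixed Frequency}

The next lemma is the classical reflection argument (cf.\ \cite{GJ}).

\begin{lemma}\label{lem:uniq}
Assume {\rm(P)}. Let $D$ be $\R^d$ or an open half-space, and let $\omega\ge0$. If $(\Delta+\omega^2)U=0$ in $D$ and $U=0$ on $\Pi_1\cap D$, then $U=0$.
\end{lemma}

\begin{proof}
The function $U$ is real analytic. Its even part with respect to a plane of $\Pi_1$ has zero Cauchy data. Hence $U$ is odd in every ball that lies in $D$ and is centered on that plane. Two adjacent planes deep inside $D$ show that $2\ell_j\nu_j$ is a period of $U$, first on an open set and then, by analyticity, wherever both values are defined. Since the normals span $\R^d$, one of these periods extends $U$ to an analytic function on $\R^d$. The extension is odd with respect to planes of every family.

Its periods form a closed subgroup of $\R^d$, which contains all $2\ell_j\nu_j$ and is invariant under all $\sigma_j$. By density of $\Gamma_i$, this subgroup contains a sphere in each $V_i$, and so it equals $\R^d$. Thus $U$ is constant, and it vanishes on a plane.
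\end{proof}

\subsection{Estimates in the Boundary Layer}

Let $z=\dist(x,\partial\Omega)$. Fix $z_0>0$ such that the normal coordinates $(z,y)$, $y\in\partial\Omega$, are regular for $z\le2z_0$.

\begin{lemma}\label{lem:layer}
Let $u\in H^2\cap H_0^1(\Omega)$, $\|u\|=1$, $h=1/\lambda$, and $M=1+h\|(\Delta+\lambda^2)u\|$. Suppose that $hM\le1$ and $h\le z_0$. Then, for $h\le r\le z_0$,
\begin{equation}\label{eq:layer}
\|h\partial_zu\|_{\partial\Omega}^2\le CM,\qquad
\int_{z<r}|h\partial_zu|^2\le CMr,\qquad
\int_{z<r}|u|^2\le CM\frac{r^3}{h^2}.
\end{equation}
The last bound also holds for $r>z_0$.
\end{lemma}

\begin{proof}
Green's formula gives $\|h\nabla u\|^2\le1+hM\le2$. Let $U=\chi(z)u$, where $\chi=1$ on $[0,z_0]$ and $\chi=0$ near $2z_0$ and beyond. With primes denoting $\partial_z$,
\[
-U''+(L(z)-\lambda^2)U=G_1,\qquad\|G_1\|\le C\lambda M .
\]
Here $L(z)$ is a tangential operator of second order, symmetric with respect to the fixed measure $\mathrm dy$, and the remaining lower-order terms are included in $G_1$. Take a real function $\alpha(z)$ with $|\alpha|\le1$ and $|\alpha'|\le\lambda$. Multiply by $2\alpha\overline{U'}+\alpha'\overline U$, take the real part, and integrate with respect to $\mathrm dz\dd y$. The tangential term equals $-\int\alpha\langle L'U,U\rangle\dd z=O(\lambda^2)$. Since $U(0)=0$, we obtain
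\[
\alpha(0)\|U'(0)\|_{\partial\Omega}^2+2\int\alpha'|U'|^2-\frac12\int\alpha'''|U|^2\le C\lambda^2M .
\]
The choice $\alpha=1$ gives the first bound. For $\alpha=1-\mathrm e^{-z/r}$, the left-hand side equals $(2/r)\int|Y'|^2$, where $Y=\mathrm e^{-z/(2r)}U$. As $Y(0)=0$, we have $\int_{z<r}|Y|^2\le r^2\int|Y'|^2$. This gives the third bound. The second follows from $U'=\mathrm e^{z/(2r)}Y'+U/(2r)$. For $r>z_0$, the third bound is immediate from $\|u\|=1$.
\end{proof}

\subsection{Resolvent Estimate in the Body}

\begin{proposition}\label{pr:body}
Let {\rm(P)} and {\rm(A)} hold with $p=1$. There are $C,N_0$ such that
\begin{equation}\label{eq:body}
\|u\|\le C\Big(N^{-1/2}\|u\|_{\Sigma_N}+\frac{\|(\Delta+\lambda^2)u\|}{N(N+|\lambda|)}\Big)
\end{equation}
for all $N\ge N_0$, $\lambda\in\R$, and $u\in H^2\cap H_0^1(\Omega)$.
\end{proposition}

\begin{proof}
Otherwise, there is a sequence with $N\to\infty$, $\lambda\ge0$, and $\|u\|=1$ along which both terms in parentheses tend to zero. Put $G=(\Delta+\lambda^2)u$ in $\Omega$, and extend $u$ and $G$ by zero. Passing to a subsequence, we may assume that $\lambda/N$ has a finite or infinite limit.

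\emph{Case 1: $\lambda/N\to\omega<\infty$.} Let $U(x)=N^{-d/2}u(x/N)$, and let $H=(\Delta+\lambda^2/N^2)U$ in $N\Omega$, extended by zero. Then $\|U\|=1$, the sequence $U$ is bounded in $H^1$, and $\|H\|^2+\|U\|^2_{\Pi_1}\le\varepsilon$ for some positive $\varepsilon\to0$. The measures
\[
\mathfrak m=\big(|U|^2+|\nabla U|^2+\varepsilon^{-1}|H|^2\big)\dd x+\varepsilon^{-1}|U|^2\delta_{\Pi_1}
\]
have bounded mass. Summation over $k\in\Z^d$ shows that, for at least one $k$,
\[
0<\int\mathrm e^{-|x-k|}\dd\mathfrak m\le C\int_{k+[0,1]^d}|U|^2 .
\]
Move $k$ to the origin and normalize the last integral to one. Along a subsequence, the functions converge weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to a nonzero limit. The translated domains converge locally to $\R^d$ or to a half-space, and the offsets converge modulo the steps. The limit vanishes outside the limiting domain and solves the Helmholtz equation inside it. By local compactness of the trace, it vanishes on the limiting planes. This contradicts Lemma~\ref{lem:uniq}.

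\emph{Case 2: $\lambda/N\to\infty$.} In the notation of Lemma~\ref{lem:layer},
\begin{equation}\label{eq:small}
M/N\to0,\qquad hN\to0,\qquad N^{-1}\|u\|_{\Sigma_N}^2\to0 .
\end{equation}
Let $H_h^s$ be the Sobolev space with norm $\|(1+|hD|^2)^{s/2}\cdot\|$, where $D=-i\nabla$. The functions $u$ are bounded in $H_h^1(\R^d)$ and have a common compact support. Along a subsequence, they have a semiclassical measure $\mu$ of mass one; that is, $\langle a(x,hD)u,u\rangle\to\int a\dd\mu$ for $a\in C_c^\infty(\R^{2d})$ \cite{GeL,Zw}.

\emph{Step 1: only gliding waves remain.} Put $r=(MN)^{-1/2}$, so that $Nr\to\infty$ and $Mr\to0$. Let $\chi$ be a cutoff at scale $r$ that vanishes for $z\le r/2$ and equals one for $z\ge r$. Then
\[
\|(\Delta+\lambda^2)(\chi u)\|\le C(\lambda M+\lambda r^{-1}+r^{-2})=o(N\lambda).
\]
Proposition~\ref{pr:space} gives $\|\chi u\|\to0$, and Green's formula gives $\|h\nabla(\chi u)\|\to0$. By the second bound in \eqref{eq:layer}, $h\partial_zu$ then tends to zero in $L^2(\{z<z_0\})$.

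In $\R^d$, the extended function satisfies
\begin{equation}\label{eq:ext}
(h^2\Delta+1)u=h\,(hG+g\,\delta_{\partial\Omega}),\qquad g=h\partial_zu|_{\partial\Omega},\qquad\|g\|_{\partial\Omega}^2\le CM .
\end{equation}
The dual of the trace inequality is $\|g\delta_{\partial\Omega}\|_{H_h^{-1}}\le Ch^{-1/2}\|g\|_{\partial\Omega}$. Hence
\begin{equation}\label{eq:minus}
\|(h^2\Delta+1)u\|_{H_h^{-1}}^2\le ChM\to0 .
\end{equation}
Altogether,
\begin{equation}\label{eq:supp}
\supp\mu\subset\{(x,\xi):\ x\in\partial\Omega,\ |\xi|=1,\ \xi\text{ is tangent to }\partial\Omega\text{ at }x\}.
\end{equation}

\emph{Step 2: the support is invariant under $(x,\xi)\mapsto(x,\sigma_j\xi)$.} Fix $j$. Use Cartesian coordinates $x=(s,x')$ with $s=x\cdot\nu_j$ and dual variables $\xi=(\zeta,\eta)$. For $W\in H^1(\R^d)$, define
\[
\mathcal S(W)^2=\frac{\ell_j}N\sum_{n\in\Z}\|W(s_j+n\ell_j/N,\cdot)\|^2 .
\]
Comparing this Riemann sum with the integral, we have
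\begin{equation}\label{eq:riem}
\big|\mathcal S(W)^2-\|W\|^2\big|\le\frac{\ell_j}N\int_\R\big|\partial_s\|W(s,\cdot)\|^2\big|\dd s .
\end{equation}

Take a point $x_0$ and a unit vector $(\zeta_0,\eta_0)$ with $\zeta_0>0$. Choose smooth real cutoffs $\phi(x)$, $b(\eta)$, $\beta(\zeta)$ with small supports, equal to one near $x_0$, $\eta_0$, $0$, respectively. Let $\kappa\in C_c^\infty$ be real and equal to $(1-|\eta|^2)^{1/2}$ on $\supp b$. Shrink $\supp b$ so that $\beta=1$ near all values of $\pm(\kappa-\zeta_0)$ on it. Put
\[
b_\pm(\xi)=b(\eta)\beta(\zeta\mp\zeta_0),\qquad b_0=b-b_+-b_-,\qquad u_\pm=b_\pm(hD)u,\qquad u_0=b_0(hD)u .
\]
The operator $b(hD_{x'})$ acts within each plane. Therefore, by \eqref{eq:small},
\begin{equation}\label{eq:sum}
\mathcal S\big(\phi(u_++u_-+u_0)\big)\le C\mathcal S(u)\to0 .
\end{equation}
The symbol $b_0$ vanishes near the unit sphere, so \eqref{eq:minus} yields $\|u_0\|^2_{H_h^1}\le ChM$. By \eqref{eq:riem},
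\begin{equation}\label{eq:ell}
\mathcal S(u_0)^2\le C(hM+M/N)\to0 .
\end{equation}

For the other two parts, \eqref{eq:ext} gives
\[
\partial_su_\pm=\pm\frac ih\kappa(hD_{x'})u_\pm+i\,q_\pm(hD)(hG+g\delta_{\partial\Omega}),\qquad q_\pm=-\frac{b_\pm}{\zeta\pm\kappa}\in C_c^\infty .
\]
The operator $\kappa(hD_{x'})$ is self-adjoint, and its commutator with $\phi$ is $O(h)$. Thus,
\begin{equation}\label{eq:var}
\int_\R\big|\partial_s\|\phi u_\pm(s,\cdot)\|^2\big|\dd s\le CM+C\int_{\R^d}|q_\pm(hD)(g\delta_{\partial\Omega})|\,|u_\pm|\dd x .
\end{equation}
To bound the last integral, introduce the weight $\varpi(x)=1+\dist(x,\partial\Omega)/h$. It equals one on $\partial\Omega$ and satisfies $\varpi(x)\le\varpi(\tilde x)(1+|x-\tilde x|/h)$. The kernels of $q_\pm(hD)$ and $b_\pm(hD)$ are bounded by $Ch^{-d}(1+|x-\tilde x|/h)^{-d-3}$. Schur's test gives
\[
\|\varpi^2q_\pm(hD)(g\delta_{\partial\Omega})\|^2\le Ch^{-1}\|g\|^2_{\partial\Omega}\le CM/h,\qquad
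\|\varpi^{-2}u_\pm\|\le C\|\varpi^{-2}u\| .
\]
By the third bound in \eqref{eq:layer},
\[
\|\varpi^{-2}u\|^2\le C\sum_{l\ge0}2^{-4l}\int_{z<2^lh}|u|^2\le CMh .
\]
So the right-hand side of \eqref{eq:var} is $O(M)=o(N)$, and \eqref{eq:riem} gives $\mathcal S(\phi u_\pm)^2-\|\phi u_\pm\|^2\to0$. Combining this with \eqref{eq:sum} and \eqref{eq:ell}, we arrive at
\[
\int\phi^2b_+^2\dd\mu=\int\phi^2b_-^2\dd\mu .
\]
The supports of the cutoffs are arbitrarily small. Hence $(x_0,\zeta_0,\eta_0)$ belongs to $\supp\mu$ if and only if $(x_0,-\zeta_0,\eta_0)$ does. Vectors with $\zeta=0$ are fixed by $\sigma_j$, so the invariance is proved.

\emph{Step 3: conclusion.} Take a nonempty fiber $\{\xi:(x_0,\xi)\in\supp\mu\}$. Its linear span is invariant under all $\sigma_j$. By \eqref{eq:supp}, this span is nonzero and lies in a hyperplane. This is impossible, because for $p=1$ the reflections act irreducibly on $\R^d$.
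\end{proof}

In particular, under the hypotheses of Proposition~\ref{pr:body}, every Dirichlet eigenfunction of $\Omega$ satisfies $\|u\|_{\Sigma_N}\ge cN^{1/2}\|u\|$ for $N\ge N_0$.

\section{Control Design and Its Limits}

\subsection{Controls of Bounded Cost}\label{sub:time}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Fix a nonzero real $\chi_0\in C_c^\infty(0,1)$. There is $c>0$ such that
\[
\int_0^1\chi_0^2|y|^2\dd t\ge c^2\int_0^1|y|^2\dd t\qquad\text{whenever }y''+\omega^2y=0,\quad\omega\ge0 .
\]
For bounded $\omega$ this follows by compactness, and for large $\omega$ from the Riemann--Lebesgue lemma. Let $\varphi$ be a finite sum of normal modes, and let $\chi(t)=\chi_0(t/T)$. By orthogonality of the modes, $\|\chi\varphi\|_Q\ge c\|\varphi\|_Q$.

The Fourier transform in time, $u_\lambda=\widehat{\chi\varphi}(\lambda)$, satisfies
\[
(\Delta+\lambda^2)u_\lambda=\widehat{\chi''\varphi}-2i\lambda\,\widehat{\chi'\varphi}.
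\]
Apply \eqref{eq:body} and integrate in $\lambda$. Plancherel's theorem gives
\[
c\|\varphi\|_Q\le CN^{-1/2}\|\varphi\|_S+C\big((NT)^{-1}+(NT)^{-2}\big)\|\varphi\|_Q .
\]
If $NT\ge\tau$ with $\tau$ large, the last term is absorbed. This is \eqref{eq:dual} with a constant independent of $N$ and $T$.

To prove sharpness, note that at most $CN$ planes meet $\Omega$. Their $2c/N$-neighborhoods occupy a volume $O(c)$ in $\Omega$. For small $c$, the set $\Omega\setminus\Sigma_N$ therefore contains a ball of radius $2c/N$. A nonzero free motion that starts in the concentric ball of half the radius vanishes on $\Sigma_N$ for $t<c/N$, so \eqref{eq:dual} fails.
\end{proof}

\subsection{Almost Odd Waves}\label{sub:odd}

\begin{proof}[Proof of Theorem~\ref{th:2}]
If the normals do not span $\R^d$, let $V$ be the orthogonal complement of their span. Otherwise, let $V=V_i$ for a block that violates (P). Every normal lies either in $V$ or in $V^\perp$. The group $\Gamma$ generated by the $\sigma_j$ with $\nu_j\in V$ is finite or has an abelian subgroup of index two, so it is amenable. Given $\varepsilon>0$, choose a finite nonempty $\mathcal F\subset\Gamma$ with
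\[
|\sigma_j\mathcal F\setminus\mathcal F|\le\varepsilon|\mathcal F|\qquad(\nu_j\in V).
\]
Choose a unit vector $\theta\in V$ such that the vectors $\gamma\theta$ are distinct as $\gamma$ runs over the union of $\mathcal F$ and these sets $\sigma_j\mathcal F$. This excludes finitely many proper subspaces of $V$.

Fix a ball of radius $2T_0$ in $\Omega$ and a nonzero smooth function $A_0$ with compact support in the concentric open ball of radius $T_0$. Now fix $N$ and $T\le T_0$. Let $\psi$ be smooth, invariant under translations along $V$, and zero on those planes of $\Pi_N$ whose normals lie in $V^\perp$. We can arrange that $0\le\psi\le1$ and that $A=A_0\psi$ satisfies $\|A\|\ge\|A_0\|/2$. The first derivatives of $A$ along $V$ are bounded independently of $N$.

Let $\varphi_\gamma$ solve the wave equation in $\R^d$ with initial state $(1,-i\lambda)A\,\mathrm e^{i\lambda\gamma\theta\cdot x}$. For $0\le t\le T$, it has compact support in $\Omega$. Its Fourier transform is
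\[
\hat A(\xi-\lambda\gamma\theta)\Big(\cos t|\xi|-i\lambda\frac{\sin t|\xi|}{|\xi|}\Big).
\]
Substitute $\xi=\lambda\gamma\theta+\xi'$. The factor in parentheses is $O(1+|\xi'|)$, and dominated convergence gives
\begin{equation}\label{eq:beam}
\varphi_\gamma(t,x)=\mathrm e^{i\lambda(\gamma\theta\cdot x-t)}A(x-t\gamma\theta)+o(1),\qquad\lambda\to\infty,
\end{equation}
uniformly on $Q$. Put $\varphi=\sum_{\gamma\in\mathcal F}(\det\gamma)\varphi_\gamma$. The directions are distinct, so $\|\varphi\|_Q^2\to T|\mathcal F|\|A\|^2$.

On the planes with normals in $V^\perp$, all the leading terms in \eqref{eq:beam} vanish. On a plane $x\cdot\nu_j=s$ with $\nu_j\in V$, we have
\[
\sigma_j\gamma\theta\cdot x=\gamma\theta\cdot x-2s\,\gamma\theta\cdot\nu_j .
\]
Only finitely many numbers $2s\,\gamma\theta\cdot\nu_j$ arise from $\gamma\in\mathcal F$ and the planes meeting $\Omega$. By Dirichlet's approximation theorem, we may let $\lambda\to\infty$ along a sequence for which their products with $\lambda$ all tend to zero modulo $2\pi$. On the plane, the terms $\gamma$ and $\sigma_j\gamma$ then have asymptotically equal phases and opposite signs, and their amplitudes differ by $O(T)$. At most $\varepsilon|\mathcal F|$ terms have no partner.

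Two distinct unit vectors have the same projection on the plane only if they are mirror images. So different pairs and unpaired terms are asymptotically orthogonal on it. Summing over at most $CN$ planes, we get
\[
\limsup_{\lambda\to\infty}N^{-1}\|\varphi\|_S^2\le CT(T^2+\varepsilon)|\mathcal F| .
\]
By \eqref{eq:dual}, $K(N,T)^2\ge c/(T^2+\varepsilon)$. It remains to let $\varepsilon\to0$.
\end{proof}

These waves vanish near $\partial\Omega$. The bound therefore persists if the boundary is free and arbitrary boundary loads are allowed. In particular, for the rod of \cite{KG1}, the relative cost at control times of order $1/N$ is at least of order $N$.

\subsection{The Periodic Medium}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Here $N=1$, $\nu_j=k_j/|k_j|$, $\ell_j=1/|k_j|$, and (A) holds automatically. Exact controllability is again equivalent to \eqref{eq:dual} with a finite constant.

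Assume (P). For a periodic function $u$ and a nonzero $\chi\in C_c^\infty(\R^d)$, apply \eqref{eq:space} to $\chi(x/R)u$, divide by $R^{d/2}$, and let $R\to\infty$. This gives \eqref{eq:body} on the torus for $|\lambda|\ge\Lambda$. For bounded $\lambda$, a sequence violating it would converge, by Rellich's theorem, to a nonzero periodic solution excluded by Lemma~\ref{lem:uniq}. The argument of Section~\ref{sub:time} now proves \eqref{eq:dual} for large $T$.

Suppose that (P) fails, and fix any $T$. The subspace $V$ and the matrices $\gamma$ of Section~\ref{sub:odd} are rational. Choose $\theta=k/|k|$ with $k\in V\cap\Z^d$, and multiply $k$ by an integer so that $\gamma k\in\Z^d$ for all $\gamma\in\mathcal F$. Take
\[
A(x)=\prod_{\nu_j\perp V}\sin^2\pi(x\cdot k_j-c_j),\qquad\lambda\in2\pi|k|\,\mathbb N .
\]
Formula \eqref{eq:beam} follows in the same way from Fourier series. The torus contains finitely many interface planes, and Dirichlet's theorem applies within this progression of frequencies. Now $A(x-t\gamma\theta)=A(x)$, so the paired amplitudes cancel exactly. Thus $K^2\ge c/\varepsilon$ for every $\varepsilon>0$, and $K=\infty$.
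\end{proof}

\subsection{Examples of Layouts}

Table~\ref{tb} compares five layouts in $\R^3$. All of them satisfy (A).

\begin{table}[ht]
\centering
\caption{Layouts of flat interfaces in $\R^3$}\label{tb}
\begin{tabular}{lllc}
\toprule
Cells & Directions of the normals & Group & (P)\\
\midrule
cubes & $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ & finite & no\\
tetrahedra & permutations of $(1,\pm1,0)$ & finite & no\\
right prisms & $(1,0,0)$, $(1,2,0)$, $(0,0,1)$ & infinite, reducible & no\\
regular tetrahedra, octahedra & $(1,\pm1,\pm1)$ & dense & yes\\
slanted cubes, $n=2,3,\dots$ & $(n,1,0)$, $(0,n,1)$, $(1,0,n)$ & dense & yes\\
\bottomrule
\end{tabular}
\end{table}

In each of the last two rows, the normals form one block spanning $\R^3$. The rotation $\sigma_1\sigma_2$ has trace $4(\nu_1\cdot\nu_2)^2-1$, which equals $-5/9$ and $4n^2/(n^2+1)^2-1$, respectively. These numbers are not algebraic integers, so the rotation has infinite order and (P) holds.

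For example, any smooth bounded clamped solid is exactly controllable in time $\tau/N$, for large $N$, by forces on the planes $x_1\pm x_2\pm x_3\in\Z/N$. The last row shows that three families are enough and that they may be arbitrarily close to the cubic layout. By Theorem~\ref{th:3}, the corresponding three closed planes control the torus $\R^3/\Z^3$. In contrast, no such union of closed straight lines controls $\R^2/\Z^2$ in any time.

\section{Conclusions}

Forces on equidistant flat interfaces have been compared with a force distributed over the whole body. In dimensions up to five, and for angles with algebraic cosines, they replace it in a time proportional to the spacing and at bounded relative cost exactly when the dimension is at least three and the reflections generate a dense group. Otherwise, the relative cost grows at least as the inverse of the time. On the standard torus of any dimension, condition (P) characterizes exact controllability.

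Three questions remain open. Condition (A) enters only through Lemma~\ref{lem:gap}, and it could be dropped if every finitely generated dense subgroup of $SO(3)$ has a spectral gap. Layouts that satisfy (P) with several blocks exist for $d\ge6$, and they have been treated only in the absence of a boundary. Finally, Theorem~\ref{th:2} bounds the cost from below but does not decide whether it is finite for a fixed $N$ in a body with a curved boundary.

\begin{thebibliography}{99}
\bibitem{AS} K.~Ammari, M.~Sini, Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors, arXiv:2611.33568.
\bibitem{BLR} C.~Bardos, G.~Lebeau, J.~Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{BG} J.~Bourgain, A.~Gamburd, On the spectral gap for finitely-generated subgroups of $SU(2)$, \emph{Invent. Math.} 171 (2008); A spectral gap theorem in $SU(d)$, \emph{J. Eur. Math. Soc.} 14 (2012).
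\bibitem{BR} J.~Bourgain, Z.~Rudnick, Restriction of toral eigenfunctions to hypersurfaces and nodal sets, \emph{Geom. Funct. Anal.} 22 (2012).
\bibitem{BZ} N.~Burq, M.~Zworski, Geometric control in the presence of a black box, \emph{J. Amer. Math. Soc.} 17 (2004).
\bibitem{Do} R.~G.~Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966).
\bibitem{EP} M.~L.~Eaton, M.~D.~Perlman, Generating $O(n)$ with reflections, \emph{Pacific J. Math.} 73 (1977).
\bibitem{GL} J.~Galkowski, M.~L\'eautaud, Control from an interior hypersurface, \emph{Trans. Amer. Math. Soc.} 373 (2020); arXiv:1711.03939.
\bibitem{GeL} P.~G\'erard, \'E.~Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem, \emph{Duke Math. J.} 71 (1993).
\bibitem{GJ} K.~Gr\"ochenig, P.~Jaming, The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs, \emph{J. Inst. Math. Jussieu} 19 (2020).
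\bibitem{JTZ} S.~Jaffard, M.~Tucsnak, E.~Zuazua, Singular internal stabilization of the wave equation, \emph{J. Differential Equations} 145 (1998).
\bibitem{KG1} G.~Kostin, A.~Gavrikov, Optimal control of longitudinal motions for an elastic rod with distributed forces, arXiv:2206.06139.
\bibitem{KG2} G.~Kostin, A.~Gavrikov, Optimal motions of an elastic structure under finite-dimensional distributed control, arXiv:2304.05765.
\bibitem{LV} E.~Lindenstrauss, P.~P.~Varj\'u, Random walks in the group of Euclidean isometries and self-similar measures, \emph{Duke Math. J.} 165 (2016).
\bibitem{Mi} L.~Miller, Controllability cost of conservative systems: resolvent condition and transmutation, \emph{J. Funct. Anal.} 218 (2005).
\bibitem{Sh} Y.~Shalom, Bounded generation and Kazhdan's property (T), \emph{Publ. Math. IH\'ES} 90 (1999).
\bibitem{TZ} J.~A.~Toth, S.~Zelditch, Nodal intersections and geometric control, arXiv:1708.05754.
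\bibitem{UV} J.~Unnikrishnan, M.~Vetterli, Sampling high-dimensional bandlimited fields on low-dimensional manifolds, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{Zw} M.~Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.
\end{thebibliography}

\end{document}
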